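# POLYHEDRAL DATA AND THE LIMITS OF PROXIMAL REGULARITY IN HAMILTON-JACOBI THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that the proximal mapping of a convex function evolving under a fully convex Hamilton-Jacobi equation is locally Lipschitz in time. We show that nothing better holds even for polyhedral data. In dimension 22, linear dynamics with box constraints and a convex piecewise affine cost can turn an affine proximal mapping into one that is nowhere semismooth on a prescribed compact set of positive times and states. Its time derivative can violate any given $L^1$ modulus of continuity there, and the times without one-sided derivatives can have Hausdorff dimension 1 in every interval. The proof realizes discounted infinite-horizon linear programs exactly by finite-horizon control problems. The drift matrix $A$ in the example satisfies $A^2=0$. When $A=0$, polyhedral data always give a piecewise affine proximal mapping.

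**Keywords:** Proximal mappings, Hamilton-Jacobi theory, polyhedral convexity, chattering, singular functions, semismoothness.

## 1. INTRODUCTION

Let $f$ be a lower semicontinuous, proper, convex function on $\mathbb R^n$. A jointly convex Lagrangian $L$ generates from $f_0=f$ the convex functions

$$f_t(x)=\inf\Big\{f(\xi(0))+\int_0^tL(\xi(s),\dot\xi(s))\,ds\ \Big|\ \xi(t)=x\Big\},\tag{1.1}$$

where $\xi$ ranges over absolutely continuous arcs. Their proximal mappings and envelopes in the sense of Moreau [1] are

$$\bar P(t,z)=\operatorname{argmin}_x\big\{f_t(x)+\tfrac12\|x-z\|^2\big\},\qquad \bar E(t,z)=\min_x\big\{f_t(x)+\tfrac12\|x-z\|^2\big\}.\tag{1.2}$$

Under the growth conditions of Rockafellar and Wolenski [2], Rockafellar [3] showed that $\bar P$ and $\nabla\bar E$ are locally Lipschitz in $(t,z)$. He deduced that the subgradient graph of $\bar f(t,x)=f_t(x)$ is a Lipschitz manifold.

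For arbitrary $f$ no improvement can be expected, because a translation $f_t(x)=f(x+t)$ carries any irregularity of $\bar P(0,\cdot)$ over to the time variable. Our question is how much irregularity the evolution itself can create. We therefore work with *polyhedral data*, meaning the following.

(D1) The function $f$ is proper, polyhedral and convex.

(D2) $L(x,v)=g(x)+h(v-Ax)$, where $A$ is a matrix, $g$ is a finite polyhedral convex function, and $h$ is a proper polyhedral convex function with bounded domain.

These Lagrangians belong to the control class (2.3) of [3], so the theorems of [2] and [3] apply. The Hamiltonian is

$$H(x,y)=\langle Ax,y\rangle-g(x)+h^*(y).\tag{1.3}$$

There are reasons to hope for more than Lipschitz continuity here. Euler discretizations of (1.1) are parametric linear programs, so their proximal mappings are piecewise affine [4, 12.30]. More generally, locally Lipschitz semialgebraic or subanalytic mappings are smooth on a dense open set and semismooth everywhere [5]. Classical examples of projections without directional derivatives, such as Shapiro's [6], build infinitely many pieces into the data.

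The closest earlier work we know is that of Zelikin, Lokutsievskiy and Hildebrand [7], on a double integrator with quadratic cost and controls in a triangle. They found chaotic switching in finite time, carried by a Cantor-like set of trajectories. They also proved that the value function has a locally Lipschitz gradient, and noted that it need not be twice differentiable. In discrete time with infinite horizon, convex problems and even linear programs can have chaotic policies [8], [9], and value functions of switched linear systems can have dense sets of kinks [10]. These results do not address the extent of the regularity that remains in (1.1) under (D1) and (D2).

To measure that extent, call $\omega:(0,\infty)\to(0,\infty)$ a *modulus* if it is nondecreasing and $\omega(0+)=0$. For a Lipschitz function $u$ on a bounded interval $J$, set

$$\Omega_J(r)=\sup_{0<\delta\le r}\int_{J\cap(J-\delta)}|u'(t+\delta)-u'(t)|\,dt.\tag{1.4}$$

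We say that a Lipschitz function $u$ on a bounded open interval is *$\omega$-rough* if the following hold on every nonempty open subinterval $J$.

(R1) Outside a null set, $u'$ takes exactly two values. They differ by 1, and each is taken on a subset of $J$ of positive measure.

(R2) $\Omega_J(r)/\omega(r)\to\infty$ as $r\downarrow0$.

(R3) The set of points of $J$ at which neither one-sided derivative of $u$ exists has Hausdorff dimension 1, and has infinite Hausdorff measure for the gauge $r/\omega(r)$.

Every Lipschitz function has $\Omega_J(r)\to0$ and is differentiable almost everywhere. With $\omega$ arbitrary, (R2) and (R3) therefore reach the limit of what Lipschitz continuity permits.

**Theorem 1.** *Let $n=22$ and $R>1$. There is a Lagrangian satisfying (D2), with $A^2=0$ and $h$ the indicator of a product of compact intervals, that has the following property. For every modulus $\omega$ there is an $f$ satisfying (D1) such that, for every $z$ with $\|z\|<R$, the first component of $t\mapsto\bar P(t,z)$ is $\omega$-rough on $(1/R,R)$.*

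*One can take $f$ affine on an affine subspace and $+\infty$ elsewhere, so that $\bar P(0,\cdot)$ is affine. Alternatively, one can take $f$ finite.*

Some of the intervals defining $h$ are single points. The modulus enters only through one real coefficient of $f$. We do not claim that 22 is the least possible dimension, or that the behavior is generic.

The proof gives a formula for $\bar P$ on the open set

$$D=(1/R,R)\times\{\|z\|<R\}.$$

It shows that $\bar P$ is semismooth at no point of $D$, and that $\bar E$ is of class $\mathcal C^2$ on no open subset of $D$. For a suitable $\omega$, there is no $s>0$ for which $\bar P$ belongs to $W^{1+s,1}$ on an open subset of $D$.

Our main tool, developed in Section 2, runs an infinite-horizon linear program in finite time. Section 3 supplies the program to be run and proves Theorem 1. Section 4 treats the subgradient graph and shows that a nonzero $A$ is necessary.

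## 2. REALIZATION FRAMEWORK

Let $X\subset\mathbb R^m$ be a nonempty polytope, let $\ell$ be a finite polyhedral convex function on $X\times X$, and let $0<\beta<1$. The associated *discounted linear program* has value function

$$V(x)=\min\Big\{\sum_{k\ge0}\beta^k\ell(x_k,x_{k+1})\ \Big|\ x_0=x,\ x_k\in X\Big\}.\tag{2.1}$$

This function is convex and satisfies

$$V(x)=\min_{x'\in X}\{\ell(x,x')+\beta V(x')\}.\tag{2.2}$$

In particular it is Lipschitz on $X$, because $\ell$ is.

Call a $\mathcal C^1$ curve $q$ *admissible* if every component of $\dot q$ is Lipschitz with constant 1.

**Theorem 2.** *Let $V$ be given by (2.1), and let $N=2m+6$. There exist*

- *a finite, nonnegative, positively homogeneous, polyhedral convex function $g_0$ on $\mathbb R^{2N}$,*
- *an injective affine mapping $\iota:\mathbb R^m\times\mathbb R\times\mathbb R^{m+2}\to\mathbb R^{2N}$,*
- *a constant $\Gamma$ and a Lipschitz convex extension $\tilde V$ of $V$ to $\mathbb R^m$,*

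*such that every admissible $q:[0,1]\to\mathbb R^N$ with $(q(0),\dot q(0))=\iota(x,w,\zeta)$ satisfies*

$$w+\int_0^1g_0(q,\dot q)\,dt\ \ge\ \tilde V(x)+\Gamma.\tag{2.3}$$

*For each $x\in X$, equality holds for some $w$, $\zeta$ and some such $q$ with $q(1)=\dot q(1)=0$.*

Two coordinates of $q$ will form a clock that ticks infinitely often before time 1. They are self-similar solutions of Fuller's problem with the absolute value as integrand; see [11] for this family of problems. The other coordinates form two registers that are updated alternately. Such registers were used by Branicky [12] to simulate maps by differential equations, and infinitely many steps were compressed into finite time by Asarin and Maler [13]. Here the whole mechanism has to be enforced by one convex cost that does not depend on time.

**Proof.** *The clock.* Let $Q(c_1,c_2)=(-c_2,c_1)$ and $e_j=Q^j(1,1)$. Define $\rho\in(0,1)$ by $\rho+1/\rho=1+\sqrt5$, and put $\nu=\sqrt5-2$. Then

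$$\nu(1+\rho+\rho^2)=\rho,\qquad(1+\nu)(1+\rho^2)=4\rho,\tag{2.4}$$

and so $0<\nu<\rho$. For $\rho\le s\le1$ let

$$\gamma(s)=\tfrac12\big((s-\rho)(s-\rho\nu),\ (1-s)(s-\nu)\big).$$

The two identities in (2.4) give $\gamma(\rho)=\rho^2Q\gamma(1)$ and $\gamma'(\rho)=\rho Q\gamma'(1)$, respectively. The rule $\gamma(\rho s)=\rho^2Q\gamma(s)$ therefore extends $\gamma$ to a $\mathcal C^1$ curve on $[0,1]$ with $\gamma(0)=\gamma'(0)=0$.

Put $\bar c(t)=\gamma(1-t)$, $t_j=1-\rho^j$ and $I_j=[t_j,t_{j+1}]$. Write $e(t)=e_j$ in the interior of $I_j$, and write $|\cdot|_1$ for the $\ell^1$ norm. Almost everywhere,

$$\ddot{\bar c}=-Qe,\qquad\langle e,\bar c\rangle=|\bar c|_1 .$$

In particular $\bar c$ is admissible. If $c$ is admissible and has the same initial position and velocity, two integrations by parts yield

$$\int_0^1\langle e,c-\bar c\rangle=\int_0^1\langle Q\ddot{\bar c},c-\bar c\rangle=\int_0^1\langle Q\bar c,\ddot c-\ddot{\bar c}\rangle=\int_0^1\big(\langle Q\bar c,\ddot c\rangle+|\bar c|_1\big)\ge0.\tag{2.5}$$

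For $t\in I_j$, call a residue $i$ modulo 4 *current* in any of three cases:

- $i\equiv j$;
- $i\equiv j-1$ and $t$ is in the first third of $I_j$;
- $i\equiv j+1$ and $t$ is in the last third of $I_j$.

There is $\kappa>0$ such that, for $t\in I_j$,

$$\langle e_j-e_i,\bar c(t)\rangle\ge\begin{cases}0&\text{for every }i,\\ \kappa\rho^{2j}&\text{if }i\text{ is not current.}\end{cases}\tag{2.6}$$

By self-similarity it suffices to check $j=0$. For $i=1,2,3$ the left side is then $2\bar c_1$, $2(\bar c_1+\bar c_2)$, $2\bar c_2$. These are positive on $I_0$, except that the first vanishes at $t_1$ and the last at $t_0$.

*One step of the program.* Grouping a fixed number of steps in (2.1), and minimizing out the intermediate points, preserves $V$ and the polyhedrality of $\ell$. We may thus assume $\beta\le\rho^8$. Put $\sigma=\rho^6$ and $\mu=\beta/\sigma\le\rho^2$.

Let $C\subset\mathbb R^{m+2}\times\mathbb R^{m+2}$ be the cone generated by the polytope of all pairs

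$$\big((1,x,w),\ \sigma(1,x',w')\big)\quad\text{with}\quad x,x'\in X,\quad |w|,|w'|\le\max|V|,\quad w\ge\ell(x,x')+\beta w'.$$

Let $G$ be the $\ell^1$ distance to $C$. It is polyhedral, convex, positively homogeneous and 1-Lipschitz.

Since $V$ is Lipschitz and convex, it agrees on $X$ with a supremum $\tilde V(x)=\sup_{(\alpha,y)\in Y}\{\alpha+\langle y,x\rangle\}$ over a bounded set $Y$. The function

$$\Phi(s,x,w)=\sup_{(\alpha,y)\in Y}\{\alpha s+\langle y,x\rangle\}-w$$

is positively homogeneous, and has a Lipschitz constant $\Lambda$ for the $\ell^1$ norm. By (2.2), the generators of $C$ satisfy $V(x)-w\le\beta(V(x')-w')$. Thus $\Phi(\zeta)-\mu\Phi(\zeta')\le0$ on $C$, and consequently

$$\Phi(\zeta)-\mu\Phi(\zeta')\le\Lambda G(\zeta,\zeta')\quad\text{for all }\zeta,\zeta'.$$

Iteration gives, for every bounded sequence $(\zeta_k)$,

$$\Phi(\zeta_0)\le\Lambda\sum_{k\ge0}\rho^{2k}G(\zeta_k,\zeta_{k+1}).\tag{2.7}$$

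*The cost.* Write $q=(c,a,b)\in\mathbb R^2\times\mathbb R^{m+2}\times\mathbb R^{m+2}$. With indices read modulo 4, define the following functions of $(q,\dot q)$:

$$\begin{aligned}\psi_0&=|\dot a|_1+|\dot b|_1+G(a,b),&\qquad\psi_1&=|\dot b|_1,\\ \psi_2&=|\dot a|_1+|\dot b|_1+G(b,a),&\psi_3&=|\dot a|_1,\end{aligned}$$

$$g_1(q,\dot q)=\max_{0\le i\le3}\{\langle e_i,c\rangle+\psi_i\}.\tag{2.8}$$

Note that $g_1\ge|c|_1\ge0$. For a small $\varepsilon>0$, to be fixed below, let

$$\iota(x,w,\zeta)=\Big(\big(\bar c(0),\,\varepsilon(1,x,w),\,\zeta\big),\ \big(\dot{\bar c}(0),0,0\big)\Big),$$

$$g_0=\frac{\Lambda}{(1-\rho)\varepsilon}\,g_1,\qquad\Gamma=\frac{\Lambda}{(1-\rho)\varepsilon}\int_0^1|\bar c|_1 .$$

*The inequality.* Let $q$ be admissible with initial data $\iota(x,w,\zeta)$. Put $\zeta_k=a(t_{2k})$ for even $k$ and $\zeta_k=b(t_{2k})$ for odd $k$. This sequence is bounded. For even $k$ and $t\in I_{2k}$,

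$$G(\zeta_k,\zeta_{k+1})\le G(a(t),b(t))+\int_{I_{2k}}\big(|\dot a|_1+|\dot b|_1\big)+\int_{I_{2k+1}}|\dot b|_1 .$$

Integrate over $I_{2k}$, whose length is $(1-\rho)\rho^{2k}\le1$, to obtain

$$(1-\rho)\rho^{2k}G(\zeta_k,\zeta_{k+1})\le\int_{I_{2k}}\psi_{2k}+\int_{I_{2k+1}}\psi_{2k+1}.$$

The same holds for odd $k$, by exchanging $a$ and $b$. Now take $i\equiv j$ in (2.8) on each $I_j$, and apply (2.5) and (2.7):

$$\int_0^1g_1\ \ge\ \int_0^1\langle e,c\rangle+\sum_j\int_{I_j}\psi_j\ \ge\ \int_0^1|\bar c|_1+\frac{1-\rho}{\Lambda}\Phi(\zeta_0).$$

Since $\Phi(\zeta_0)=\varepsilon(\tilde V(x)-w)$, this is (2.3).

*Equality.* Given $x\in X$, take an optimal sequence $(x_k)$ in (2.1), and now put

$$\zeta_k=\varepsilon\sigma^k(1,x_k,V(x_k)).$$

Then $G(\zeta_k,\zeta_{k+1})=0$ for every $k$. Let $c=\bar c$, and start the registers at $a=\zeta_0$, $b=\zeta_1$. During the middle third of $I_{2k+1}$, move the register holding $\zeta_k$ along a segment to $\zeta_{k+2}$, using the time profile $3s^2-2s^3$ rescaled to that third. This register is $a$ for even $k$ and $b$ for odd $k$. Make no other moves.

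By construction, $\psi_i=0$ whenever $i$ is current. Since $\sigma^k=\rho^{6k}$, on $I_j$ the registers have

$$\text{size }O(\varepsilon\rho^{3j}),\qquad\text{speed }O(\varepsilon\rho^{2j}),\qquad\text{acceleration }O(\varepsilon\rho^{j}),$$

with constants independent of $x$, $j$ and $\varepsilon$. As $G(a,b)\le|a|_1+|b|_1$, every $\psi_i$ is $O(\varepsilon\rho^{2j})$ there.

Fix $\varepsilon$ so small that the accelerations are at most 1 and $\psi_i\le\kappa\rho^{2j}$ on $I_j$. Then $q$ is admissible and $q(1)=\dot q(1)=0$. By (2.6), $g_1(q,\dot q)=|\bar c|_1$ throughout. Hence (2.3) is an equality, with $w=V(x)$. □

## 3. SINGULAR PROXIMAL MAPPINGS

We now construct one discounted linear program, with $m=2$, whose slices have arbitrarily rough proximal mappings. The derivatives of these slices are variants of Salem's singular functions [14], arranged so that their primitives satisfy a recursion by folding. Folding also underlies the classical tent-map series for a parabola (see [15]) and the polyhedral approximations of Ben-Tal and Nemirovski [16].

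Consider two *patterns*, indexed by $d\in\{0,1\}$. Each is a chain of points $(x^i,y^i)$, numbered from $i=0$:

$$\begin{aligned}d=0:&\quad(i/5,\,i/5),\quad i=0,\dots,5;\\ d=1:&\quad(0,0),\ (0.1,0.4),\ (0.2,0.8),\ (0.6,0.9),\ (1,1).\end{aligned}$$

In both patterns, every box $[x^{i-1},x^i]\times[y^{i-1},y^i]$ has area $1/25$.

Define continuous functions $T_d$ and $B_d$ on $[0,1]$, affine on each $[x^{i-1},x^i]$, as follows. The value $T_d(x^i)$ is 0 for even $i$ and 1 for odd $i$. The function $B_d$ vanishes at 0, and its slope on $[x^{i-1},x^i]$ is whichever of $y^{i-1},y^i$ has even index. Because of the common area, the slope of $B_d+T_d/25$ is the one with odd index. So $B_d$ and $B_d+T_d/25$ are both convex, with values in $[0,1]$. It follows that

$$\ell_d(x,x')=\max\big\{B_d(x),\ B_d(x)+\tfrac1{25}(T_d(x)-x')\big\}\tag{3.1}$$

is polyhedral and convex on $[0,1]^2$, with values in $[0,1]$.

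Let $\mathcal F$ be the set of continuous nondecreasing maps of $[0,1]$ onto itself. For $F\in\mathcal F$, define, piece by piece,

$$S_dF=B_d'+\tfrac1{25}\,T_d'\cdot(F\circ T_d).$$

The graph of $S_dF$ consists of a rescaled copy of the graph of $F$ in each box of the pattern, with every second copy rotated by a half turn. Thus $S_d$ maps $\mathcal F$ into itself, and is a contraction with ratio at most $2/5$ in the uniform norm.

A binary sequence $d_1,d_2,\dots$ therefore determines functions $F_k\in\mathcal F$, $k\geq 0$, with $F_k=S_{d_{k+1}}F_{k+1}$. Their primitives $\varphi_k(x)=\int_0^xF_k$ satisfy

$$\varphi_k(x)=B_{d_{k+1}}(x)+\tfrac1{25}\varphi_{k+1}(T_{d_{k+1}}(x))=\min_{x'\in[0,1]}\big\{\ell_{d_{k+1}}(x,x')+\tfrac1{25}\varphi_{k+1}(x')\big\}.$$

The second equality holds because $\varphi_{k+1}$ is nondecreasing and 1-Lipschitz. By iteration,

$$\varphi_0(x_0)=\min_{x_1,x_2,\ldots\in[0,1]}\ \sum_{k\ge0}25^{-k}\ell_{d_{k+1}}(x_k,x_{k+1}).\tag{3.2}$$

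To make this program stationary, we store the digits in a second variable $\theta$. As in Boldrin and Montrucchio [8], heavy discounting will make the prescribed dynamics of that variable optimal. Take $X=[0,1]\times[-1,1]$, $\beta=1/25$ and

$$\ell\big((x,\theta),(x',\theta')\big)=\max\{\ell_0(x,x')+\theta,\ \ell_1(x,x')-\theta\}+\max\{\theta',\ 8|\theta|-6-\theta'\}.\tag{3.3}$$

Let $V$ be the value function (2.1) for these data. It does not depend on the digits.

By contraction, there is a unique sequence in $[-1,1]$ with

$$\bar\theta_k=(-1)^{d_{k+1}}(3+\bar\theta_{k+1})/4,\qquad k\geq0.$$

It satisfies $|\bar\theta_k|\ge1/2$ and $\bar\theta_{k+1}=4|\bar\theta_k|-3$. Consider any sequence $(x_k,\theta_k)$ in $X$ with $\theta_0=\bar\theta_0$, and put $\Delta_k=|\theta_k-\bar\theta_k|$. The second maximum in (3.3) equals $(4|\theta|-3)+\big|\theta'-(4|\theta|-3)\big|$. Hence

$$\ell\big((x_k,\theta_k),(x_{k+1},\theta_{k+1})\big)\ge\ell_{d_{k+1}}(x_k,x_{k+1})+|\bar\theta_k|+\bar\theta_{k+1}+\Delta_{k+1}-9\Delta_k .$$

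Equality holds when $\Delta_k=\Delta_{k+1}=0$, since $|\bar\theta_k|\ge1/2$ and $0\le\ell_d\le1$. Moreover, as $\Delta_0=0$,

$$\sum_{k\ge0}25^{-k}(\Delta_{k+1}-9\Delta_k)=16\sum_{k\ge1}25^{-k}\Delta_k\ge0.$$

Comparison with (3.2) gives

$$V(x,\bar\theta_0)=\varphi_0(x)+\text{const}\qquad\text{for }x\in[0,1].\tag{3.4}$$

The proximal mapping of $\varphi_0$ on $[0,2]$ is $\pi=(\mathrm{id}+F_0)^{-1}$. It satisfies $0\le\pi'\le1$ almost everywhere.

**Proposition.** *For every modulus $\omega$, the digits can be chosen so that $\pi$ is $\omega$-rough on $(0,2)$, with $\pi'\in\{0,1\}$ almost everywhere.*

**Proof.** Let $j_k$ be the number of ones among $d_1,\dots,d_k$. Place the ones so sparsely that no two are consecutive and

$$j_k\to\infty,\qquad j_k/k\to0,\qquad25^{j_k}\,\omega\big(5(2/5)^k\big)\to0.\tag{3.5}$$

After $k$ substitutions, the graph of $F_0$ runs from corner to corner through a chain of $5^k(4/5)^{j_k}$ boxes. Each has width $\alpha=2^s5^{-k}$ and height $\eta=2^{-s}5^{-k}$ for some integer $s$ with $|s|\le j_k$. The map $(x,y)\mapsto x+y$ takes these boxes to intervals that tile $[0,2]$, which we call the intervals of *level* $k$. Such an interval $I$ satisfies

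$$\int_I\pi'=\alpha,\qquad\int_I(1-\pi')=\eta,\qquad2\cdot5^{-k}\le|I|\le r_k:=2^{j_k+1}5^{-k}\le2(2/5)^k.\tag{3.6}$$

Fix a nonempty open interval $J\subset(0,2)$ and an interval $I^0\subset J$ of some level $k_0\geq1$.

*Property (R1).* The Cauchy–Schwarz inequality, used as in Kakutani's criterion for singularity, gives

$$\int_0^2\sqrt{\pi'(1-\pi')}\le\sum_{\text{level }k}\sqrt{\alpha\eta}=(4/5)^{j_k}\to0.$$

So $\pi'\in\{0,1\}$ almost everywhere. By (3.6), the values 1 and 0 occupy measures $\alpha$ and $\eta$ in each level interval. In particular both occupy positive measure in $I^0$.

*Property (R2).* Each interval $I$ of level $k$ consequently has

$$\iint_{z,z'\in I,\ z<z'}|\pi'(z')-\pi'(z)|\,dz\,dz'=\alpha\eta=25^{-k}.$$

For $k\ge k_0$, at least $5^{k-k_0}(4/5)^{j_k}$ such intervals lie in $I^0$. The sum of their double integrals is at most $r_k\Omega_J(r_k)$, so

$$\Omega_J(r_k)\ge\tfrac12\,5^{-k_0}(2/5)^{j_k}.$$

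For $2(2/5)^k\le r<5(2/5)^k$ we obtain

$$\frac{\Omega_J(r)}{\omega(r)}\ge\frac{5^{-k_0}(2/5)^{j_k}}{2\,\omega(5(2/5)^k)},$$

which tends to infinity by (3.5).

*Property (R3).* Starting from $I^0$, select intervals level by level. Inside each selected interval of level $k-1$, keep

- one subinterval of level $k$, if $d_k=1$;
- the middle one of the five, if $d_{k-1}=1$;
- all five, otherwise.

In the first case we can either raise or lower $s$ by 1, and we make the same choice throughout the level. The selected intervals of level $k$ then share one exponent $s_k$. As there are infinitely many ones, we can arrange that $\limsup s_k=+\infty$ and $\liminf s_k=-\infty$. Let $Z$ be the compact set of points that lie in a selected interval of every level $k\geq k_0$.

Suppose $z\in Z$, $k>k_0$ and $d_k=1$. Then $z$ is in the middle fifth of a selected interval of level $k$. Let $z'$ be either endpoint of that interval. We have

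$$|\pi(z')-\pi(z)|\in[\tfrac25\alpha,\tfrac35\alpha],\qquad|z'-z|-|\pi(z')-\pi(z)|\in[\tfrac25\eta,\tfrac35\eta].$$

The ratio of these two quantities lies between $\frac23 4^{s_k}$ and $\frac32 4^{s_k}$. On each side of $z$, therefore, the difference quotients of $\pi$ have upper limit 1 and lower limit 0.

At least $5^{k-k_0-2j_k}$ intervals of level $k$ are selected. Let $\mathfrak m$ be the atomless probability measure on $Z$ that gives equal mass to the selected intervals of each level. An interval $I$ with $5^{-k-1}<|I|\le5^{-k}$ meets at most two intervals of level $k$, by (3.6). Hence

$$\mathfrak m(I)\le2\cdot5^{k_0+1}\,25^{j_k}\,|I|.$$

By (3.5), this bound is $o(|I|/\omega(|I|))$, and also $o(|I|^{1-\delta})$ for each $\delta>0$, uniformly as $|I|\to0$. Summing over any fine cover of $Z$ proves both assertions of (R3). □

**Proof of Theorem 1.** Apply Theorem 2 to the program (3.3). Here $m=2$ and $N=10$.

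We first arrange that, after the program has run, its variables can be moved at no cost. By cubic interpolation, there are constants $\tau_*$ and $M$ with this property: an admissible curve can go from rest at the origin to any position and velocity $(q,v)$ with $\|(q,v)\|\le R$, in time $\tau_*$, while $g_0\le M$. Put $\tau_0=1+M+\tau_*$. By waiting at the origin first, we obtain the following.

$(*)$ *Starting from rest at the origin at time $\tau=1$, an admissible curve can reach any such $(q,v)$ at any prescribed time $\tau_1\ge\tau_0$, with $g_0\le\tau-1$ along the way.*

Set $\lambda=R\tau_0$ and $K=2R$. Write states as $(p,\tau,q,v)\in\mathbb R\times\mathbb R\times\mathbb R^{10}\times\mathbb R^{10}$, and define

$$\begin{aligned}A(p,\tau,q,v)&=(0,0,\lambda v,0),\\ h&=\text{the indicator of }\{-1\}\times\{\lambda\}\times\{0\}^{10}\times[-\lambda,\lambda]^{10},\\ g(p,\tau,q,v)&=\lambda K^2\max\{g_0(q,v)+1-\tau,\ 0\}.\end{aligned}$$

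These data satisfy (D2), have $A^2=0$, and do not depend on $\omega$.

Given $\omega$, choose the digits by the Proposition for the modulus $r\mapsto\omega(Kr)$. Let $f(p,\tau,q,v)=K^2w$ if

$$\tau=0\quad\text{and}\quad(q,v)=\iota\Big(\big(\tfrac{p+R}K,\bar\theta_0\big),w,\zeta\Big)\ \text{ for some }w,\zeta,$$

and let $f=+\infty$ otherwise. Since $\iota$ is affine and injective, $f$ is affine on an affine subspace.

Fix $t\in(1/R,R)$, so that $\lambda t>\tau_0$. Along an arc of finite cost in (1.1), the coordinate $\tau$ runs from 0 to $\lambda t$ at constant speed. As a function of $\tau$, the curve $q$ is admissible, with derivative $v$. If the first coordinate ends at $p$, it starts at $p+t$. The cost of the arc is

$$K^2\Big[w+\int_0^1g_0\,d\tau+\tfrac12+\int_1^{\lambda t}\max\{g_0+1-\tau,0\}\,d\tau\Big].$$

By (2.3), $f_t\ge\Psi_t$ everywhere, where

$$\Psi_t(p,\tau,q,v)=K^2\Big[\tilde V\Big(\frac{p+t+R}K,\bar\theta_0\Big)+\Gamma+\tfrac12\Big]+(1+\lambda)R\,|\tau-\lambda t|.$$

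By the equality case of Theorem 2 and $(*)$, we have $f_t=\Psi_t$ at all points where

$$\tau=\lambda t,\qquad\|(q,v)\|\le R,\qquad0\le(p+t+R)/K\le1.\tag{3.7}$$

Now let $\|z\|<R$. Then $(z_1+t+R)/K$ lies in $(0,2)$, an interval that $\pi$ maps into $(0,1)$. Also $|z_2-\lambda t|\le(1+\lambda)R$. Using (3.4), we see that the convex, separable function $\Psi_t+\frac12\|\cdot-z\|^2$ is minimized at the point on the right of

$$\bar P(t,z)=\Big(K\pi\Big(\frac{z_1+t+R}K\Big)-t-R,\ \ \lambda t,\ \ z_3,\dots,z_{22}\Big).\tag{3.8}$$

That point satisfies (3.7), so it also minimizes $f_t+\frac12\|\cdot-z\|^2$. This proves (3.8) on $D$. The Proposition, after an affine change of variable, shows that the first component is $\omega$-rough in $t$.

To obtain finite initial data, replace $f$ by

$$\hat f(x)=\inf_{x'}\{f(x')+M'|x-x'|_1\},$$

which is finite and polyhedral for large $M'$. Clearly $\hat f_t\le f_t$. Move the starting point of an arc $\xi$ from $x$ to $x'$, keeping the control $\dot\xi-A\xi$. This changes its running cost, and the value of $\Psi_t$ at its endpoint, by at most a constant times $|x-x'|_1$, uniformly for $t\le R$. For large $M'$ we therefore have $\Psi_t\le\hat f_t\le f_t$ for $t\in(1/R,R)$, and (3.8) persists. □

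The consequences announced after Theorem 1 can be read off from (3.8). By (R1), the Clarke Jacobian of $\bar P$ at every point of $D$ contains matrices whose entry $\partial\bar P_1/\partial t$ is $0$, and others where it is $-1$. Semismoothness would require that entry to have a limit as the point is approached along the time direction, so it fails everywhere in $D$. Since $\nabla_z\bar E=z-\bar P$, the envelope is $\mathcal C^2$ on no open subset of $D$.

Finally, take $\omega(r)=1/\log(2+1/r)$. Translation by $\delta$ changes a function in $W^{s,1}$, $0<s<1$, by $O(\delta^s)$ in $L^1_{\rm loc}$. Because $\partial\bar P_1/\partial t$ depends only on $z_1+t$, property (R2) excludes this on every open subset of $D$.

## 4. SUBGRADIENT GRAPHS AND THE ROLE OF THE DRIFT

Let $\partial\bar f$ denote the limiting subgradient mapping with respect to $(t,x)$. According to the proof of [3, Theorem 2], its graph over $t>0$ is the image of the locally Lipschitz mapping

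$$(t,z)\mapsto\big(t,\ \bar P,\ -H(\bar P,z-\bar P),\ z-\bar P\big),\qquad\bar P=\bar P(t,z).\tag{4.1}$$

The inverse is the restriction of the linear mapping $\Pi(t,x,s,y)=(t,x+y)$. Must this Lipschitz manifold be smooth on a dense subset when the data are polyhedral? The answer depends on the drift.

**Theorem 3.** *(a) In the example of Theorem 1, the graph of $\partial\bar f$ is not a $\mathcal C^1$ submanifold near any of its points with $(t,x+y)\in D$.*

*(b) If (D1) and (D2) hold with $A=0$, in any dimension, then $\bar P$ is piecewise affine on $[0,\infty)\times\mathbb R^n$, with finitely many polyhedral pieces. The graph of $\partial\bar f$ then coincides, over $t>0$, with a finite union of polyhedra.*

Part (b) is akin to the structure theorems for continuous linear programs with constant coefficients [17]. Its proof uses the monotonicity of concave-convex Hamiltonian flows [18] to bound the number of switches, in the spirit of the improvement principle for fictitious play [19].

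**Proof.** (a) Suppose the graph were a $\mathcal C^1$ submanifold near such a point. Since (4.1) is locally bi-Lipschitz, the submanifold would have dimension $n+1$, and $\Pi$ would be injective on its tangent space. By the inverse function theorem, $\bar P$ would be $\mathcal C^1$ on an open subset of $D$. This contradicts (R1).

(b) We use the following result of [2], recorded as (2.7) in [3]. One has $y\in\partial f_t(x)$ if and only if some Lipschitz Hamiltonian trajectory $(\xi,\eta)$ on $[0,t]$ starts in the graph of $\partial f$ and ends at $(x,y)$. For $A=0$ the Hamiltonian system is

$$\dot\xi\in\partial h^*(\eta),\qquad\dot\eta\in\partial g(\xi)\qquad\text{a.e.}\tag{4.2}$$

Call the pair of polytopes $(\partial g(x),\partial h^*(y))$ the *type* of $(x,y)$. There are finitely many types, say $l$. We claim that every trajectory can be replaced by a polygonal trajectory with the same endpoints and duration, and at most $l$ segments.

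Put $\chi=\langle\dot\xi,\dot\eta\rangle$. For $\delta>0$, monotonicity of subgradients shows that

$$s\mapsto\langle\xi(s+\delta)-\xi(s),\ \eta(s+\delta)-\eta(s)\rangle$$

is nondecreasing. Dividing by $\delta^2$ and letting $\delta\downarrow0$, we find that $\chi$ is nondecreasing outside a null set.

At almost every time $s$, (4.2) holds and $s$ is a limit of other times at which the trajectory has the same type. At such a time, $\dot\xi(s)$ is orthogonal to all differences of elements of $\partial g(\xi(s))$. Likewise $\dot\eta(s)$ is orthogonal to all differences of elements of $\partial h^*(\eta(s))$. For two such times $s,s'$ of the same type,

$$\chi(s)=\langle\dot\xi(s),\dot\eta(s')\rangle=\chi(s').$$

Thus $[0,t]$ splits into at most $l$ intervals, on each of which $\chi$ is almost everywhere constant.

Let $[a,b]$ be one of them, with $a<b$ and constant $\chi_0$. Both $g\circ\xi$ and $h^*\circ\eta$ have derivative $\chi_0$ there. For either ordering $(s_1,s_2)$ of $\{a,b\}$, the subgradient inequalities give, for almost every $s\in[a,b]$,

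$$\langle\dot\eta(s),\xi(s_1)-\xi(s)\rangle\le\chi_0(s_1-s),\qquad\langle\dot\xi(s),\eta(s_2)-\eta(s)\rangle\le\chi_0(s_2-s).\tag{4.3}$$

The sum of the right sides has integral zero over $[a,b]$. So does the sum of the left sides, because it is the derivative of $-\langle\xi(s)-\xi(s_1),\eta(s)-\eta(s_2)\rangle$, which vanishes at both ends. Hence (4.3) holds with equality almost everywhere. This means that $\dot\eta(s)\in\partial g(\xi(s_1))$ and $\dot\xi(s)\in\partial h^*(\eta(s_2))$.

Write $(x,y)$ and $(x',y')$ for the states at times $a$ and $b$, and put $\delta=b-a$. Integration yields

$$y'-y\in\delta\big(\partial g(x)\cap\partial g(x')\big),\qquad x'-x\in\delta\big(\partial h^*(y)\cap\partial h^*(y')\big).\tag{4.4}$$

Conversely, a common subgradient at two points is a subgradient along the segment joining them. So (4.4) implies that uniform motion from $(x,y)$ to $(x',y')$ in time $\delta$ solves (4.2). The claim follows.

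Let $\Sigma$ be the set of $(\delta,x,y,x',y')$ with $\delta\ge0$ that satisfy (4.4). Only finitely many polytopes $Y$ occur as the intersections in (4.4). For each of them, the sets $\{x\mid Y\subset\partial g(x)\}$, $\{y\mid Y\subset\partial h^*(y)\}$ and $\{(\delta,w)\mid\delta\ge0,\ w\in\delta Y\}$ are polyhedral. Thus $\Sigma$ is a finite union of polyhedra, as is the graph of $\partial f$.

We have shown that $x=\bar P(t,z)$ if and only if there exist $\delta_i,x_i,y_i$ with

$$y_0\in\partial f(x_0),\qquad(\delta_i,x_{i-1},y_{i-1},x_i,y_i)\in\Sigma\quad(1\le i\le l),\qquad\sum_i\delta_i=t,\qquad(x_l,y_l)=(x,z-x).$$

By projection, the graph of $\bar P$ is a finite union of polyhedra. Being single-valued, $\bar P$ is affine over each of them. As $H$ is piecewise affine when $A=0$, the assertion about $\partial\bar f$ follows from (4.1). □
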